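# Easy to verify, slow to learn: a cube-root law for matching markets with relative feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits; Stable matching; Relative feedback; Lower bounds

## Abstract

Kong, Zhang, Huang, Zhang and Li study markets in which $N$ players know their own rankings and learn the preferences of $K$ arms by observing who wins each contest. Their algorithm learns one Gale–Shapley step at a time. We determine how much of this sequential cost is unavoidable when $N\le K$. Say that a market has congestion at most $C$ if no participant makes or receives more than $C$ distinct proposals in the Gale–Shapley run. For large $N$, $3\le C\le N$, gap $\epsilon\le 1/50$ and error probability $\delta\le 1/10$, we prove that the minimax expected number of rounds is

$$\tilde\Theta\left(\frac{\min\{N,\;CN^{1/3}\}+C\log(1/\delta)}{\epsilon^2}\right).$$

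The lower bound loses no logarithm, and it holds for centralized algorithms that may return any stable matching. The upper bound loses a factor $\mathrm{polylog}(K)\log\log(1/\epsilon)$. It is attained by a decentralized algorithm that knows neither $C$ nor $\epsilon$. In particular, at constant confidence, markets of congestion three can be verified in $\tilde O(1/\epsilon^2)$ rounds but take $\tilde\Theta(N^{1/3}/\epsilon^2)$ rounds to learn in the worst case.

## 1. Introduction

Applicants in a labor market rarely see the scores that employers give them, but they do see who is hired. Kong et al. [1] model this by letting each arm (employer) choose among its proposing players (workers) according to a Plackett–Luce distribution. Their online Gale–Shapley (OGS) algorithm repeats each step of the Gale–Shapley (GS) algorithm [2] until all its winners are identified. It takes $O(NK\epsilon^{-2}\log(NK2^N/(\delta\epsilon^4)))$ rounds, where $\epsilon$ is the smallest probability gap met during the GS run. They leave the tight rate for general markets open.

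The factor $NK$ bounds the number of GS steps. A learner, however, need not follow these steps. All arms can hold contests at once, so idle players can try out proposals that may be needed later. If each participant is involved in at most $C$ proposals, the entire run can be *checked* in about $C/\epsilon^2$ rounds, however many steps it has. This suggests that the right bound might depend on $C$ alone, up to logarithms.

In this paper, we show that it does not, and we find the additional cost. For $N\le K$, known player rankings and $C\ge3$, discovering the run takes $\Omega(\min\{N,CN^{1/3}\}/\epsilon^2)$ rounds (Theorem 1). Consequently, no algorithm is instance-optimal at constant confidence, even up to polylogarithmic factors (Corollary 1). We then give a speculative version of GS that matches the lower bound up to logarithmic factors (Theorem 2). Taking $C=N$ covers all markets with $N\le K$, and shows that the factor $K$ in [1] can be reduced to a polylogarithm while the factor $N$ must stay.

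## 2. Related work

Pure exploration in matching markets has mostly been studied with absolute rewards. Hosseini et al. [3] bound the samples needed to reach stability. Pagare et al. [4] give an algorithm that is instance-optimal as $\delta\to0$, for one-sided learning with a unique stable matching. Athanasopoulos et al. [5] count rounds under two-sided uncertainty, and obtain upper and lower bounds from the sampling load of the busiest participant. The term $C\log(1/\delta)/\epsilon^2$ in our result is of this kind. The cube-root term is not, since it appears even when every participant has only a constant number of comparisons to certify.

For relative feedback, the closest work is [1], which also derives an $\Omega(\min\{N,K\}\log T/\epsilon_0^2)$ bound on cumulative instability, for a related gap $\epsilon_0$ and a common player ranking. Liu et al. [6] use pairwise feedback on both sides and certify stability from partial rankings. With noiseless comparisons, Bampis et al. [7] show that GS finds the player-optimal matching with exactly as many queries as are needed to verify it. Our results show that finding and verifying are polynomially separated when rounds are counted.

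Several of our tools have precedents. The lower bound embeds pointer chasing in random permutations, a standard hard problem for noiseless parallel queries; see [8]. We remove the noise by a coupling in the spirit of maximal agreement couplings [9]. Simchowitz et al. [10] showed, for best-arm identification, that moderate confidence has costs which are invisible as $\delta\to0$. The upper bound uses sorting networks [11], the logarithmic method [12], and the fact that one proposal triggers at most one rejection, which underlies the circuit view of stable matching in [13].

## 3. Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. Each player knows its own strict ranking of the arms. Arm $a_j$ gives the players unknown, distinct weights $w_{j,i}>0$. In each round, every player proposes to one arm or abstains. An arm facing a nonempty set $S$ selects $p_i\in S$ with probability $w_{j,i}/\sum_{p_{i'}\in S}w_{j,i'}$, independently across arms and rounds. All selections are public. This is the model of [1], where abstention is used in Algorithm 2.

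The *GS run* is the following noiseless process. At each step, every player proposes to its best arm that has not rejected it. Each arm keeps its proposer of largest weight and rejects the others. The run ends at the player-optimal stable matching $m^*$. We call a player–arm pair an *edge*, and write $E^*$ for the set of edges proposed during the run.

**Definition 1.** The *gap* of a market is the smallest selection probability of a proposer, or difference between two such probabilities, in any contest of the GS run [1, Definition 1]. Its *congestion* is the maximum degree of $E^*$. Let $\mathcal M(C,\epsilon)$ be the set of markets with $N$ players, $K$ arms, congestion at most $C$ and gap at least $\epsilon$.

An algorithm is *$\delta$-correct* if it returns $m^*$ with probability at least $1-\delta$ on every market. The notation $\tilde O$ hides powers of $\log K$. In Theorem 2 and its consequences, it also hides one factor $\log\log(1/\epsilon)$.

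## 4. Relay markets

In this section, we construct markets whose GS run follows one hidden route among many indistinguishable ones. Following the route is slow because it is long. Learning all routes in advance is slow because they share the same arms.

Let $q$ be a positive multiple of $80$, let $d\in[q]$, and put $\gamma=12\epsilon$, where $\epsilon\le1/50$. There are $g$ layers of width $n$ and a set $\mathcal X\subseteq[n]$ of exits. We use two shapes.

| Shape | $g$ | $n$ | $\mathcal X$ |
|---|---|---|---|
| I | $q$ | $q$ | $[n]$ |
| II | $1$ | $q^2$ | $[q/10]$ |

*Participants.* Layer $t$ has $n$ arms $a_{t,j}$, called *hubs*, each with a player $y_{t,j}$, its *keeper*. The layer also has $n$ *lanes*. Lane $(t,i)$ consists of $q$ players $x_{t,i,s}$, called *runners*, and $q$ arms $r_{t,i,s}$, their *homes*. We add one player, the *starter*, and one *spare* arm. Each side then has $q^3+q^2+1$ members.

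*Rankings.* Repeat the sequence $a_{t,1},\dots,a_{t,n}$ a total of $d$ times, and cut the result into $q$ consecutive blocks of length $nd/q\le n$. The hubs within a block are distinct. The players *list* the following arms, in order.

- Runner $x_{t,i,s}$ lists its home, the hubs of block $s$, and then $r_{t,i,s+1}$ if $s<q$.
- Keeper $y_{t,j}$ lists its hub and one more arm. For $t<g$, this is $r_{t+1,j,1}$. For $t=g$, it is the spare arm if $j\in\mathcal X$ and $r_{1,j,1}$ otherwise.
- The starter lists $r_{1,1,1}$.

Unlisted arms follow in a fixed order. To reach larger $N$ and $K$, we add players that each list one private arm, and arms that nobody lists.

*Weights.* A home is listed by its owner, of weight $1$, and by at most one other player, of weight $2$. At a hub, the keeper has weight $1+\gamma/2$, and the runners listing it have fixed distinct weights in $[1,1+\gamma/4]$. All remaining weights are fixed and distinct, and at each arm the players listing it outweigh the others. We call these the *base weights*.

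*Hidden data.* Draw independent uniform permutations $f_1,\dots,f_g$ of $[n]$. In each lane $(t,i)$, exactly $d$ runners list the hub $a_{t,f_t(i)}$. Choose one uniformly and independently, and multiply its weight at that hub by $1+\gamma$. We say that it is *planted* there. Every hub has exactly one planted runner.

Put $z_0=1$ and $z_s=f_s(z_{s-1})$, with layer indices read modulo $g$. Let $H$ be the first positive multiple of $g$ for which $z_H\in\mathcal X$. It exists because $1\in\mathcal X$.

### 4.1. Theoretical results

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ such that the following holds. Let $N_0\le N\le K$, $3\le C\le N$, $\epsilon\le1/50$ and $\delta\le1/10$. Suppose an algorithm returns a stable matching with probability at least $1-\delta$ on every market in $\mathcal M(C,\epsilon)$. Then on one of these markets its expected number of rounds is at least*

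$$c\cdot\frac{\min\{N,CN^{1/3}\}+C\log(1/\delta)}{\epsilon^2}.$$

*This holds even if the algorithm is centralized and knows $C$, $\epsilon$ and all players' rankings.*

**Corollary 1.** *(No instance optimality) Let $N=K\ge N_0$, $\epsilon\le1/50$ and $\delta=1/10$. Every $\delta$-correct algorithm takes $\Omega(N^{1/3}/\epsilon^2)$ expected rounds on some market in $\mathcal M(3,\epsilon)$ on which another $\delta$-correct algorithm takes $\tilde O(1/\epsilon^2)$.*

### 4.2. Proof of Theorem 1 and Corollary 1

The first lemma describes the GS run in a relay market.

**Lemma 1.** *A relay market has gap at least $\epsilon$, and $z_1,\dots,z_H$ can be read from any of its stable matchings. In shape I, $H=q$ and the congestion is at most $d+2$. In shape II, with probability at least $0.85$, we have $H\ge q$ and congestion at most $32qd$.*

We next replace the noisy contests by a simpler *probe game* with parameters $\eta$ and $\rho$. Layer $t$ is the permutation matrix of $f_t$, so *cell* $(t,i,j)$ holds the bit $\mathbb 1\{f_t(i)=j\}$. At the start, each cell is shown to the learner independently with probability $\eta$. In each round, the learner chooses a set of cells to probe, with at most one in each column and at most $q$ in each row of each layer. Each probe independently shows its cell with probability $\rho$, and otherwise gives nothing.

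**Lemma 2.** *For each $\eta\in(0,1/2]$ there is a constant $\Gamma$, depending only on $\eta$, with the following property. For some $0<\rho\le\Gamma\epsilon^2/d$, any $T$-round algorithm on a random relay market can be simulated in $T$ rounds of the probe game, preserving the joint law of its output and $(f_t)_t$.*

The following lemma is the core of the lower bound.

**Lemma 3.** *In $T$ rounds of the probe game, the probability that $H\ge q$ and the learner correctly names $z_1,\dots,z_q$ is at most*

$$500\left(\eta+\frac{\rho T}{n}\right)+\frac4n.$$

Lemmas 1–3 are proved in Appendix A.

**Proof of Theorem 1.** It suffices to prove each of the two terms separately. Let $q$ be the largest multiple of $80$ with $q^3+q^2+1\le N$. If $C<32q$, use shape I with $d=\min\{C-2,q\}$. Otherwise, use shape II with $d=\min\{\lfloor C/(32q)\rfloor,q\}$. In both cases,

$$nd=\Omega(\min\{N,CN^{1/3}\}).$$

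Put $\eta=1/4000$ and $T=\eta n/\rho$. Suppose the algorithm takes at most $T/10$ expected rounds on every market in $\mathcal M(C,\epsilon)$. By Markov's inequality, on each of them it returns a stable matching within $T$ rounds with probability at least $0.8$. By Lemma 1, with probability at least $0.8\cdot0.85$ we have $H\ge q$ and recover $z_1,\dots,z_q$. Lemmas 2 and 3 bound this probability by $0.25+4/n\le0.3$, a contradiction. Since $T=\Omega(nd/\epsilon^2)$, the first term follows.

For the second term, take $C-1$ hubs and a spare arm, padded as before. Each keeper lists its hub and then the spare arm. A single runner lists all hubs and then the spare arm. At each hub, the keeper has weight $1+\gamma/2$, the runner has weight $1$, and all others have less. In alternative $j$, the runner's weight at hub $j$ is $1+\gamma$.

All these markets lie in $\mathcal M(C,\epsilon)$. By Lemma 8, every stable matching gives hub $j$ to its keeper in the original market, and to the runner in alternative $j$. The observations differ only in rounds when the runner is at hub $j$. In such a round, likelihood ratios lie in $[1/(1+\gamma),1+\gamma]$, so the Kullback–Leibler divergence is at most $\gamma^2$. By Lemma 9, in the original market the runner spends at least $\gamma^{-2}\log(1/(2.4\delta))$ expected rounds at hub $j$. Summing over $j$ gives the second term. □

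**Proof of Corollary 1.** Theorem 1 with $C=3$ provides the market. The second algorithm is built with that market's GS run as a fixed candidate. It has the players announce their first three arms, and tests the candidate by Lemma 7 with error $1/(20N)$. If the test fails, it runs the algorithm of Theorem 2 with error $1/20$. This algorithm is $1/10$-correct. On the given market, the test costs $\tilde O(1/\epsilon^2)$ rounds, and the fallback is used with probability at most $1/(20N)$. □

### 4.3. Discussions

*Origin of the exponent.* Take shape I with $d=1$. Following the route takes $q$ consecutive searches. Learning a whole layer requires each hub to test $q$ runners. Both strategies cost about $q/\epsilon^2$ rounds, and the market has about $q^3$ players.

*The condition $C\ge3$.* If the congestion is at most two, no player is rejected by its second arm. The first GS step then determines the entire run, and for a known gap it can be learned in $O(\log(N/\delta)/\epsilon^2)$ rounds. Thus three is the smallest congestion at which a polynomial cost can appear.

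## 5. Speculative Gale–Shapley algorithm

In this section, we show that Theorem 1 is tight up to logarithmic factors. We first describe a search procedure that is given guesses $C$ and $\epsilon\le1$.

Players can communicate within the model. Player $p_i$ sends one public bit per round by proposing to $a_i$ or abstaining. In $O(C\log K)$ rounds, all players announce their first $C$ arms, which defines a set $G$ of $NC$ edges. All later decisions use public information, so every player can compute them.

Put $b=\min\{N,\lceil CN^{1/3}\rceil\}$. An arm is *heavy* if it has more than $b$ edges in $G$, and *light* otherwise. We can afford to sort the edges at every light arm approximately. At heavy arms, we must choose which edges to learn. We do so by simulating, without using any rounds, a market in which *heavy arms reject everyone*.

Formally, let $E\subseteq G$. An edge of $E$ is *discarded* if its arm is heavy, or if its arm is light and the sorted order prefers another edge of $E$. An edge of $G\setminus E$ is *pending* if it is its player's first choice, or if the preceding edge on that player's list is discarded. Adding a pending edge to $E$ discards at most one more edge, so it creates at most one new pending edge.

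Left alone, this simulation could overload a heavy arm. We therefore interrupt it at random, with a probability that grows with the arm's load. Let $M$ be the power of two in $[4NC,8NC)$.

> **Extend$(F,\lambda)$.** Declare the pending edges in $F$ *live*, and set a counter $n_j=0$ for each heavy arm. While a live edge exists, choose one, $e$, by a fixed rule.
>
> 1. If $e$ is at a heavy arm $a_j$, *park* it with probability $\min\{1,2^{\lfloor n_j/\lambda\rfloor}/M\}$, and increase $n_j$ by one in either case. A parked edge stays pending but is no longer live.
> 2. If $e$ was not parked, add it to $E$. It ceases to be live, and the newly pending edge, if any, becomes live.

Each edge undergoes at most one parking trial. Its player supplies the randomness by announcing a uniform label in $[M]$ together with the edge.

> **Algorithm 1: Speculative Gale–Shapley.**
>
> 1. Announce $G$ and the labels. Sort the edges at each light arm.
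> 2. Set $E=\emptyset$ and call Extend(all first choices, $2b$).
> 3. Orient every pair of edges of $E$ that share a heavy arm, that is, decide which of the two is preferred.
> 4. Replay the GS run using these orientations and the sorted orders. If the replay finishes using only edges of $E$, return it.
> 5. Otherwise, take the first step that needs an edge $e\notin E$. Add $e$ to $E$ and call Extend$(F,16C)$, where $F$ contains the newly pending edge, if any. Go to Line 3.

Only Lines 1 and 3 use rounds. Their implementation is given in Appendix B. We call an execution of Line 5 a *repair*. The full algorithm runs Algorithm 1 with a sequence of guesses and tests each returned run.

### 5.1. Sample complexity analysis

**Theorem 2.** *Let $N\le K$ and $\delta\le1/10$. There is a decentralized $\delta$-correct algorithm, given only $N$, $K$ and $\delta$, with the following guarantee. For all $C\le N$ and $\epsilon\le1/50$, its expected number of rounds on every market in $\mathcal M(C,\epsilon)$ is*

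$$\tilde O\left(\frac{\min\{N,CN^{1/3}\}+C\log(1/\delta)}{\epsilon^2}\right).$$

The key point is that few parked edges belong to the true run. The first call of Extend parks $O(N^{1/3})$ edges of $E^*$ in expectation. Each repair removes one of them and parks at most half of a new one in expectation. A repair costs $\tilde O(C/\epsilon^2)$ rounds on average. The proof is in Appendix B.

## 6. Conclusion

For $N\le K$ and known player rankings, we have determined the round complexity of learning from relative feedback in terms of congestion, gap and confidence, up to logarithmic factors. Certifying the GS run costs about $C\log(1/\delta)/\epsilon^2$ rounds. Discovering it costs a further $\min\{N,CN^{1/3}\}/\epsilon^2$. It remains open to find the exact logarithmic factors, and to obtain a similar characterization when the players must also learn their own rankings.

## Appendix A. Proof of Lemmas

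**Proof of Lemma 1.** In the first GS step, the only conflict is at $r_{1,1,1}$, where the starter displaces the owner. From then on, one player moves at a time.

Suppose the first runner of lane $(t,i)$ is displaced. It visits its hubs in order and loses wherever it is not planted. If it loses everywhere, it displaces the next runner from its home. This continues until the planted runner displaces the keeper of $a_{t,f_t(i)}$. That keeper either starts the next lane or takes the spare arm. The run therefore follows $z_0,z_1,\dots,z_H$. No lane is entered twice, because the $f_t$ are permutations and $1\in\mathcal X$.

Every contest has at most two players. At a home, their selection probabilities are $1/3$ and $2/3$. At a hub, their weights are at least $1$, differ by at least $\gamma/4$, and sum to at most $3$. The gap is therefore at least $\gamma/12=\epsilon$.

The two best players at a hub are its planted runner and its keeper, in that order. Every hub gets one of them in $m^*$, and the hubs won along the route get their planted runners. By Lemma 8, both statements hold in every stable matching. For a lane $(t,i)$ entered by the run, $a_{t,f_t(i)}$ is thus the only hub matched to a runner of that lane. This determines $z_1,\dots,z_H$ successively.

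A player makes at most $nd/q+2$ distinct proposals, a home receives at most two, and a hub receives at most $1+dH/g$. This proves the claim for shape I. In shape II, $H$ is distributed as the position of the first element of $\mathcal X$ in a uniform ordering of $[n]$. Since $|\mathcal X|/n=1/(10q)$,

$$\mathbb P(H\le q)\le\frac1{10},\qquad \mathbb P(H>30q)\le e^{-3}<\frac1{20}.$$

When $H\le30q$, the congestion is at most $32qd$. □

**Proof of Lemma 2.** We simulate contests by coin tosses, and coin tosses by probes.

*From contests to coins.* Give each pair of a runner and a hub it lists a $\pm1$ coin. Its mean is $\sigma:=2\gamma\le1/2$ if the runner is planted there, and $0$ otherwise. Cell $(t,i,j)$ owns the $d$ coins of lane $(t,i)$ at hub $a_{t,j}$.

Consider a contest at a hub, and let $\beta$ be the selection distribution under the base weights. Draw $x\sim\beta$. If $x$ has a coin at this hub, toss it with probability $1/(1+\gamma\beta_x)$. In all other cases, toss a fair coin. On $+1$, declare $x$ the winner. On $-1$, draw the winner afresh from $\beta$.

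If the planted runner is absent, the winner has law $\beta$. If the planted runner $u$ is present, the law is

$$\beta+\frac{\gamma\beta_u}{1+\gamma\beta_u}(\mathbf 1_u-\beta)=\frac{\beta+\gamma\beta_u\mathbf 1_u}{1+\gamma\beta_u},$$

where $\mathbf 1_u$ is the point mass at $u$. Both laws are correct. Contests at other arms do not depend on the hidden data.

The coins used in a round can be selected before any of them is tossed. Each hub uses at most one, and each lane uses at most $q$ because it has $q$ runners. These are the column and row constraints of the game.

*From coins to probes.* Fix a cell and a sequence $c_1,\dots,c_s\in[d]$ of coins to toss. Let $P_0$ and $P_1$ be the laws of the outcomes $x=(x_1,\dots,x_s)$ when the cell's bit is $0$ and $1$, with the choice of planted runner averaged out. Write $S_s=x_1+\dots+x_s$. Then $P_0(x)=2^{-s}$, and

$$P_1(x)=\frac{2^{-s}}d\sum_{k=1}^d\prod_{r:c_r=k}(1+\sigma x_r)\ \ge\ 2^{-s}\exp\left(\frac{\sigma S_s-\sigma^2s}{d}\right).\tag{A.1}$$

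Here we used the AM–GM inequality and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

Put $A=\eta^{-1}\log(2/\eta)$. For an infinite sequence of fair signs, consider the event

$$\sigma S_s\ge-\eta/2-A\sigma^2s\quad\text{for all }s.\tag{A.2}$$

The maximal inequality for the nonnegative supermartingale $\exp(-2A\sigma S_s-2A^2\sigma^2s)$ shows that (A.2) fails with probability at most $e^{-A\eta}=\eta/2$. Let $R$ be the law of fair signs conditioned on (A.2). Define

$$\rho=1-e^{-(A+1)\sigma^2/d},\qquad U(x)=(1-\eta)(1-\rho)^sR(x),$$

where $R(x)$ is the probability of the prefix $x$. We have $R(x)\le2^{-s}/(1-\eta/2)$, and hence $U(x)\le e^{-\eta/2}(1-\rho)^s2^{-s}$. If $R(x)>0$, then $x$ satisfies the inequality in (A.2). Together with (A.1), this gives

$$U(x)\le\min\{P_0(x),P_1(x)\}.$$

The simulator probes the cell just before each requested toss. While the cell has not been shown, it produces the next outcome according to $R$, conditioned on the past outcomes. Once the bit $v$ has been shown, it extends $x$ by $y$ with probability proportional to $P_v(xy)-U(xy)$.

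We claim that $x$ is produced with the cell still hidden with probability $U(x)$, and with the cell shown with probability $P_v(x)-U(x)$. This holds for the empty sequence. If it holds for $x$, then after the next probe the hidden mass is $(1-\rho)U(x)$, and the shown mass is

$$P_v(x)-(1-\rho)U(x)=\sum_y\big(P_v(xy)-U(xy)\big).$$

The claim follows by induction, so the outcomes have law $P_v$ for every sequence of coins. Each outcome is produced without knowledge of later requests, so the law is also correct for adaptive requests. Given the permutations, different cells are independent, and we simulate them with independent randomness. Finally, $\rho\le576(A+1)\epsilon^2/d$. □

**Proof of Lemma 3.** Put $\alpha=\eta+\rho T/n$. The *route* consists of the cells $(s,z_{s-1},z_s)$ at positions $s\le\min\{H,q\}$, with the layer index read modulo $g$. We introduce a referee who discloses everything shown to the learner, and more. The *frontier* is the row of the first undisclosed route cell, if there is one. It is determined by the disclosed information.

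*The referee.* A row or column is *open* if its $1$ is undisclosed. A cell is open if its row and column are open and it has not been shown. Showing any other cell gives no new information. Put $h=n/16$. Each open row and column counts the zeros shown in it, and a row's counter is reset when the row becomes the frontier.

Cells are shown one at a time. After each showing, the referee makes the following *gifts*, one at a time, for as long as one applies. The first rule has priority.

1. If exactly $n/2$ ones of a layer are disclosed, disclose the whole layer.
2. If the counter of an open row or column equals $h$, disclose that whole row or column.

An *operation* is a showing or a gift. Within a round, the referee processes a probe in the current frontier row only when no other probe remains. Hence at most $q$ probes per round are processed while their row is the frontier.

*Open cells are unlikely to hold a one.* Given the referee's record and the learner's randomness, the permutations are uniform among those consistent with the disclosed bits. Before any operation, and at the end, a layer that is not fully disclosed has at least $n/2$ open rows. Each open row has at most $2h$ shown zeros, and each open column has at most $h$.

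Take an open cell $(i,j)$ of such a layer and a consistent permutation $f$ with $f(i)=j$. For at least $n/2-1-3h$ rows $i'\ne i$, both $(i',j)$ and $(i,f(i'))$ are open. Swapping $f(i)$ and $f(i')$ gives a consistent permutation that avoids $(i,j)$, and from which $f$ and $i'$ can be recovered. Therefore

$$\mathbb P(\text{a given open cell holds }1\mid\text{record})\le\frac1{n/2-3h}\le\frac4n.\tag{A.3}$$

*Few ones are disclosed.* The expected number of showings is at most $\eta gn^2+\rho Tgn=\alpha gn^2$. By (A.3), they disclose at most $4\alpha gn$ ones in expectation. A row gift requires $h$ showings in its row, so there are at most $16\alpha gn$ row gifts in expectation. The same holds for column gifts. Layer gifts at most double the number of disclosed ones. The final number $D$ of disclosed ones thus satisfies

$$\mathbb E D\le72\alpha gn.\tag{A.4}$$

*The frontier moves slowly.* Let $W$ be the length of the disclosed initial segment of the route at the end. We split its cells into three classes.

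(a) *Cells in a layer that is eventually gifted.* There are at most $D/n$ such layers, and each contains at most $q/g$ route cells. By (A.4), the expected size of this class is at most $72\alpha q$.

(b) *Other cells disclosed while their row is the frontier.* At most $q$ rows are ever the frontier. The expected number of showings in the current frontier row is therefore at most $\eta nq+\rho qT=\alpha nq$. By (A.3), these showings find its $1$ at most $4\alpha q$ times in expectation. Because of the counter reset, they cause at most $16\alpha q$ gifts of the frontier row in expectation. Each column gift finds the frontier's $1$ with probability at most $4/n$, which contributes at most $64\alpha g\le64\alpha q$. The expected size of this class is at most $84\alpha q$.

(c) *The remaining cells.* The frontier jumps over each of these during some operation. That operation discloses only one route cell. Indeed, only a layer gift discloses several ones; in shape I a layer has one route cell, and in shape II a layer gift puts every cell in class (a). So all cells of the jump were disclosed earlier.

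We bound class (c) by a charging argument. Consider an operation made while the frontier is at position $s$. Let $u$ be any open cell of the frontier row that lies in the cell, row, column or layer about to be disclosed. Let $e_1,e_2,\dots$ be the consecutive, already disclosed ones that would follow $u$ on the route if $u$ held a $1$. Charge each pair $(e_r,s+r)$. By (A.3), the expected size of class (c) is at most $4/n$ times the expected number of charges.

No pair $(e,s')$ is charged twice. When it is charged, the maximal chain of disclosed ones ending at $e$ has exactly $r=s'-s$ cells, since the column of $u$ is open. Neither this length nor the frontier position $s$ can decrease. A second charge would thus have the same $r$ and $s$, and hence the same $u$. But $u$ is no longer open after the first operation.

The position $s'\le q$ must agree with the layer of $e$ modulo $g$. So there are at most $Dq/g$ charges, and by (A.4) the expected size of class (c) is at most $288\alpha q$.

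Altogether $\mathbb EW\le444\alpha q$, so $\mathbb P(W=q)\le500\alpha$. If $H\ge q$ and $W<q$, a frontier remains, and the learner must guess its $1$. By (A.3), the probability that a frontier remains and this guess is right is at most $4/n$. □

## Appendix B. Proof of Theorem 2

For an edge $e=(p_i,a_j)$, write $\theta(e)=\log w_{j,i}$. Suppose the gap is at least $\epsilon$, where $\epsilon\le1$. A loser in a GS contest has selection probability at most $1/2$. Hence, in every contest of the GS run,

$$\theta(\text{winner})-\theta(\text{loser})\ge\log(1+2\epsilon)\ge\epsilon.\tag{B.1}$$

Let $d_0=O(\log^2N)$ bound the depth of Batcher's sorting network [11] on at most $N$ inputs, and put $\xi=\epsilon/(8d_0)$. A *comparison* of two edges at one arm repeats their two-player contest and takes the majority. It is *accurate* if it names the better edge or their $\theta$-values differ by less than $\xi$. By Hoeffding's inequality, $O(\xi^{-2}\log(K/\delta'))$ repetitions make any $\mathrm{poly}(N)$ comparisons all accurate with probability at least $1-\delta'$.

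A *slot* is a set of comparisons with no common player or arm, which can therefore run simultaneously. By greedy coloring, comparisons that involve each participant at most $u$ times fit in $3u$ slots.

**Lemma 4.** *Let $A\subseteq G$ have at most $u$ edges per arm. With accurate comparisons, each of the following takes $\tilde O(u+C)$ slots.*

1. *Sort $A$ at every arm, so that no edge has a $\theta$-value more than $\epsilon/4$ above that of an edge ranked higher.*
2. *Given such orders for $A$ and for a disjoint set $B\subseteq G$ of any size, orient all pairs in $A\times B$ that share an arm, correctly whenever their $\theta$-values differ by at least $\epsilon$.*

**Proof.** For the first task, run the sorting network at all arms. The outputs of a comparator are within $\xi$ of the minimum and maximum of its inputs, and both functions are $1$-Lipschitz in the maximum norm. Each final value is thus within $d_0\xi=\epsilon/8$ of the corresponding correctly sorted value.

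For the second task, at each arm take the median $x$ of $A$ and run binary search in $B$. This splits $B$ into a lower and an upper part, where $x$ beat the top of the lower part and lost to the bottom of the upper part, whenever these exist. Orient $x$ and the upper half of $A$ above the lower part. Orient $x$ and the lower half of $A$ below the upper part. Recurse in parallel on the two lower pieces and on the two upper pieces. Each orientation uses one comparison and each of the two orders once, so it errs by at most $\epsilon/2+\xi<\epsilon$.

Both procedures have $O(\log^2N)$ parallel steps. In a step, each edge is compared at most once and each arm hosts at most $u$ comparisons. Since each player has $C$ edges, a step takes $O(u+C)$ slots. □

The next lemma explains the parking rule.

**Lemma 5.** *Suppose the congestion is at most $C$ and $\lambda\ge2C$. In one call of Extend$(F,\lambda)$, each heavy arm gains at most $\lambda\log_2M$ edges of $E$. Let $X$ and $Y$ count the edges parked in this call that lie inside and outside $E^*$. Conditionally on the execution before the call,*

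$$\mathbb EX\le\frac14+\frac{4C}{\lambda}\,\mathbb EY.$$

**Proof.** The parking probability at an arm reaches $1$ after $\lambda\log_2M$ trials, which gives the first claim. Labels influence the execution only at their own trials, so we may regard them as drawn then.

Fix a heavy arm at which a trial occurs, and let $\pi$ be the largest parking probability used there. The probabilities of its trials on edges of $E^*$ sum to at most $C\pi$. If $\pi>1/M$, the arm earlier had $\lambda$ trials of probability $\pi/2$. At least $\lambda-C\ge\lambda/2$ of these were on edges outside $E^*$, so the probabilities of its trials outside $E^*$ sum to at least $\lambda\pi/4$.

In either case, the first sum is at most $C/M$ plus $4C/\lambda$ times the second. Summed over the heavy arms, the two sums have expectations $\mathbb EX$ and $\mathbb EY$. There are at most $NC/b\le N$ heavy arms, and $NC/M\le1/4$. □

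**Lemma 6.** *On any market in $\mathcal M(C,\epsilon)$, Algorithm 1 returns the GS run within $\tilde O(b/\epsilon^2)$ rounds with probability at least $0.9$.*

**Proof.** We first analyze an idealized execution in which inaccurate comparisons are corrected. Let $k\le NC/b$ be the number of heavy arms. If $k>0$, then $b<N$, so $b\ge CN^{1/3}$ and $Ck/b\le N^{1/3}$.

*Correctness.* We have $E^*\subseteq G$. By (B.1) and Lemma 4, the true winner of each GS contest is placed above all its opponents. So the replay follows the true run, and the edge $e$ in Line 5 belongs to $E^*$. Either $e$ is a first choice, or its predecessor lies in $E$ and lost to another edge of $E$, and so is discarded. Thus $e$ is pending. After a call of Extend, every pending edge is parked. Each repair therefore removes a parked edge of $E^*$.

*The first call.* Call a set *reachable* if it can be built from $\emptyset$ by adding pending edges one at a time. Discarded edges stay discarded as a set grows. Hence, if $E$ and $E'$ are reachable, $E\cup E'$ can be built from $E'$ by adding the missing edges of $E$ in their original order, each pending when added. These additions never increase the number of pending edges.

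The sorted orders agree with all GS rejections at light arms. So $E^*$ is reachable, and its only pending edges are successors of the final partners of heavy arms. There are at most $k$ of these.

Let $E$ be the set after Line 2. Then $E\cup E^*$ has at most $k$ pending edges. Every parked edge outside $E^*$ is among them, so $Y\le k$ in the first call. By Lemma 5, the number $X_0$ of edges of $E^*$ parked in this call satisfies

$$\mathbb EX_0\le\frac14+\frac{2Ck}{b}\le\frac14+2N^{1/3}.$$

*The repairs.* A repair starts with at most one live edge, so it parks at most one edge. By Lemma 5 with $\lambda=16C$, the number $X_s$ of edges of $E^*$ parked in repair $s$ has conditional mean at most $1/2$. The number $S$ of repairs is at most $NC$, and

$$S\le X_0+X_1+\dots+X_S.$$

Whether repair $s$ occurs is decided before its trials. Hence $\mathbb ES\le\mathbb EX_0+\mathbb ES/2$, which gives $\mathbb ES\le5N^{1/3}$. If $k=0$, then $S=0$. In both cases $C\,\mathbb ES\le5b$.

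*The number of rounds.* Let $B_0$ be the set of edges added at heavy arms in Line 2, and $B_s$ the set added at heavy arms in repair $s$. By Lemma 5, $B_0$ has $\tilde O(b)$ edges per arm, and each later $B_s$ has $\tilde O(C)$. Sorting $B_0$ and the light arms takes $\tilde O(b)$ slots.

We implement Line 3 after repair $s$ by the logarithmic method [12]. Let $\ell(s)$ be the largest power of two dividing $s$, and put $V_s=B_{s-\ell(s)+1}\cup\dots\cup B_s$. Sort both $B_s$ and $V_s$ from scratch. The binary expansion of $s-1$ partitions $B_1\cup\dots\cup B_{s-1}$ into $O(\log N)$ earlier sets $V_{s'}$. Apply Lemma 4(2) to $B_s$ and each of these sets, and to $B_s$ and $B_0$. This orients all new pairs.

Repair $s$ thus takes $\tilde O(C\ell(s))$ slots, and $\sum_{s\le S}\ell(s)=O(S\log N)$. The expected total is $\tilde O(b)$ slots, or $\tilde O(b/\epsilon^2)$ rounds including the announcements. By Markov's inequality, the idealized execution ends within twenty times this bound with probability at least $0.95$. It makes $\mathrm{poly}(N)$ comparisons, so with $\delta'=0.05$ the real execution coincides with it with probability at least $0.95$. □

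To remove the need for correct guesses, we test the returned run. A *candidate* is a complete GS run with claimed winners. It is rejected immediately unless it is consistent with the announced lists and has congestion at most $C$.

**Lemma 7.** *Given a candidate, $\epsilon\le1$ and $\delta'\le1/2$, there is a test taking $\tilde O(C\log(1/\delta')/\epsilon^2)$ rounds with the following properties. On any market, it accepts a false candidate with probability at most $\delta'$. On a market in $\mathcal M(C,\epsilon)$, it accepts the true run with probability at least $1-\delta'$.*

**Proof.** Sort the candidate's edges by Lemma 4, with failure probability at most $\delta'/2$. For each edge $e$, let $L_e$ be the set of edges it is claimed to defeat. These sets are disjoint. If $L_e\ne\emptyset$, let $e'$ be its highest edge in the sorted order.

Using $O(\epsilon^{-2}\log(K/\delta'))$ contests between $e$ and $e'$, distinguish $\theta(e)-\theta(e')\ge\epsilon$ (pass) from $\theta(e)-\theta(e')\le\epsilon/2$ (fail). The two winning probabilities differ by $\Omega(\epsilon)$, so Hoeffding's inequality makes the total error at most $\delta'/2$. Each edge takes part in at most two such checks, so they fit in $O(C)$ slots. Accept if all checks pass.

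Suppose no error occurs. If the test accepts, then every $u\in L_e$ satisfies $\theta(u)\le\theta(e')+\epsilon/4<\theta(e)$. All claimed winners are then correct, and the candidate is the true run. Conversely, on a market in $\mathcal M(C,\epsilon)$ the true run passes by (B.1). □

**Proof of Theorem 2.** Put $\kappa(C)=\min\{N,CN^{1/3}\}+C\log(1/\delta)$. The algorithm works in stages $r=1,2,\dots$. In stage $r$, it tries $C'=N$ and every power of two $C'<N$. It sets $\epsilon'=\sqrt{\kappa(C')/2^r}$ and skips the guess if $\epsilon'>1$.

For each remaining guess, it runs Algorithm 1 with $(C',\epsilon')$. It aborts that run if an instruction cannot be carried out or the time bound of Lemma 6 is exceeded. Any returned candidate is tested by Lemma 7 with $\delta'=\delta/(20Nr^2)$. The algorithm outputs the matching of the first accepted candidate.

There are at most $N$ guesses per stage, so a false candidate is accepted with probability at most $\sum_r\delta/(20r^2)<\delta$. Stage $r$ takes at most

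$$2^r\,\mathrm{polylog}(K)\left(1+\frac{\log r}{\log(1/\delta)}\right)\tag{B.2}$$

rounds.

Now let the market lie in $\mathcal M(C,\epsilon)$, and let $r_0$ be the first stage with $2^{r_0}\ge2\kappa(C)/\epsilon^2$. Every stage $r\ge r_0$ contains a guess with $C\le C'\le2C$ and $\epsilon'\le\epsilon$. By Lemmas 6 and 7, each such stage stops the algorithm with conditional probability at least $3/4$. Stage $r_0+i$ is therefore reached with probability at most $4^{-i}$. Summing (B.2) bounds the expected number of rounds by

$$\frac{\kappa(C)}{\epsilon^2}\,\mathrm{polylog}(K)\,\log\log(1/\epsilon).$$

Every market has a positive gap and congestion at most $N$. The algorithm thus stops almost surely on every market, and it is $\delta$-correct. □

## Appendix C. Technical Lemmas

**Lemma 8.** *(See [14, Chapter 1].) With strict preferences, all stable matchings match the same participants. Each matched arm weakly prefers its partner in any stable matching to its partner in $m^*$.*

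**Lemma 9.** *(Change of measure; see [15, Lemma 1] and its proof.) Let an algorithm have finite expected stopping time in two environments. Suppose an event determined at stopping has probability at least $1-\delta$ in the first and at most $\delta<1/2$ in the second. Then the expected sum, in the first environment, of the per-round Kullback–Leibler divergences of the first observation law from the second is at least $\log(1/(2.4\delta))$.*
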